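# Market-Set Penalties for the Free Option Problem of ePBS

Claude

*Autonomous unpublished manuscript*

## Abstract

Under enshrined Proposer–Builder Separation (ePBS), a builder can cancel a committed block when prices move against it, leaving the slot empty. A penalty deters this, but the right penalty depends on market conditions that the protocol cannot see. Mazorra, Öz, Schlegel and Wu propose learning it from past misses, with regret guarantees for slowly changing markets.

We show that a market can set the penalty slot by slot, however fast conditions change. Anyone may bet at fixed odds that the slot will be missed, and the penalty is a randomized version of the total stake. Suppose bets are sealed and uncensored, and $\Theta_\delta(\log(1/\alpha))$ well-funded, risk-neutral bettors each maximize their own profit in the slot. Then every slot is missed with probability at most $\alpha$, given their shared information, whatever strategies builders and other bettors follow. Suppose also that the miss probability decreases with the penalty in a way these bettors know, and that other bettors have bounded capital. Then the long-run average penalty is at most $1+\delta$ times the clairvoyant optimum for the target $(1-\delta)\alpha$, plus an arbitrarily small constant.

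The mechanism runs no expected deficit, and inflating the penalty costs $\Omega_\delta(\alpha)$ per unit. At this cost, the logarithm is necessary. Among finite-message mechanisms with $m$ voluntary participants that meet the target in every equilibrium of every information structure, the largest attainable cost is $\alpha^{1+1/m+o(1)}$ as $\alpha\to0$.

## 1 Introduction

EIP-7732 [2] lets an Ethereum builder commit to a block at the start of a slot and deliver its data several seconds later. The delay improves throughput, but it also lets the builder watch external prices and withhold the data if the block has become unprofitable. Mazorra, Öz, Schlegel and Wu [1] estimate that exercising this *free option* would have been profitable in 0.82% of historical blocks, and in up to 6% on volatile days.

Shortening the window sacrifices throughput, and a permanently high penalty excludes builders with little capital. The authors of [1] therefore ask for the smallest penalty, in each slot, that keeps the miss probability below a target $\alpha$. Their mechanism raises the penalty after a miss and lowers it otherwise. It meets a 0.1% target on average, but it can only react after blocks are lost. On the four volatile days they study, it exceeds the target by a factor of two to six.

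The protocol does not know that an election result is about to be announced, but many traders do. This suggests offering a bet on a missed slot at odds of about $\alpha$, and letting the total stake determine the penalty. While the miss probability exceeds $\alpha$, the bet is attractive and the penalty rises.

The difficulty is that no participant wants this to work. Bettors profit from misses, so they prefer to stop just short of a penalty that deters. A builder can threaten to deliver whenever it sees a bet and withhold otherwise, so that nobody bets. It can also bet on its own failure, or inflate the penalty to exclude its rivals.

In this paper, we design a market that withstands these strategies and determine how much competition it needs. Our contributions are as follows:

1. **Outsiders are necessary.** If a profit-maximizing coalition of proposer and builders controls the mechanism's current inputs, no rule based on history, bids or menus has sublinear regret in rapidly changing markets (cf. Section 2).
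2. **Logarithmically many outsiders secure every slot.** With sealed, uncensored bets and $\Theta_\delta(\log(1/\alpha))$ best-responding bettors, the miss probability is at most $\alpha$. This holds for every information structure and needs no bound on how fast the market moves (cf. Section 3).
3. **The penalty is nearly optimal.** If these bettors know the builder's monotone response and other bettors have bounded capital, the average penalty matches the clairvoyant one, up to factors $1\pm\delta$ and a small additive term (cf. Section 3).
4. **The logarithm is tight.** Every finite-message mechanism with voluntary participation that gives the same liveness guarantee, and charges $\Omega(\alpha)$ per unit of penalty, needs $\Omega(\log(1/\alpha))$ participants (cf. Section 4).

### 1.1 Background and Related Work

**Dynamic penalties.** The mechanism of [1], developed into an implementation proposal in [3], is online gradient descent with one-bit feedback. For Lipschitz, strongly decreasing responses, its cost regret and constraint violation are $O(T^{3/4}\sqrt{P_T+\log T})$, where $P_T$ is the path length of the optimal penalties. This is sublinear only when $P_T=o(\sqrt T)$. Our bounds do not involve $P_T$. They rely on outside participants, a resource that [1] does not use. Penalties chosen by users have been proposed for preconfirmations [4]. In a different liveness problem, [5] obtains logarithmic costs for procuring work from possibly adversarial provers.

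**Market-based policy.** Tying a policy instrument to bets on its target goes back to Sumner [6] and Dowd [7]. Hart and Zingales [8] tie bank capital to credit default swap prices. The resulting feedback between prices and policy is studied in [9, 10]. Oesterheld et al. [11] study forecasters who influence the outcome, and show that prediction markets can yield approximate fixed points. We take the idea of betting on the target from this literature. What we add is a guarantee with finitely many bettors against strategic insiders, a bound on the resulting penalty, and a matching lower bound on the number of bettors.

**Techniques.** Noise is known to limit the influence of individual players [12, 13]. Guarantees over all information structures are guarantees over Bayes correlated equilibria [14]. Summing local deviations over players follows Du [15] and Brooks and Du [16]. Our lower bound reads dual variables as Markov chains, as in Myerson [17], and borrows the use of independent exponential weights from [16].

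## 2 The Penalty Problem

**Model.** Before slot $t$, the protocol announces a penalty $p_t\ge0$. We write $y_t=1$ if the slot is missed, in which case the penalty is collected, and $y_t=0$ otherwise. To allow for off-chain agreements, we treat the proposer, builders and searchers as one party, *the builder*.

Let $\Pi(b)$ be the value of block $b$ at the end of the option window. A builder who maximizes its profit in the slot obtains
$$V(p)=\max_b E[\max\{-p,\Pi(b)\}].$$
We call its miss probability $q(p)$ the **response**. Each plan has a payoff that is affine in $p$, with slope equal to minus its miss probability. Hence $V$ is convex, $q$ is non-increasing, and $V(p)=V(0)-\int_0^pq$, as observed in [1]. We set $q(p)=1$ for $p<0$.

For the response $q_t$ of slot $t$, define
$$p_t^\star(\beta)=\inf\{p\ge0:q_t(p)\le\beta\},\qquad O_t=\int_0^\infty q_t(p)\,dp .$$
The first quantity is the **clairvoyant penalty** for target $\beta$. The second is at most the net option value $V(0)-\max_bE[\Pi(b)]$. We always have $p_t^\star(\alpha)\le O_t/\alpha$, and step responses come arbitrarily close to equality.

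Following [1], the cost regret and expected constraint violation are
$$R_T=E\sum_{t\le T}\big(p_t-p_t^\star(\alpha)\big),\qquad C_T=E\sum_{t\le T}[q_t(p_t)-\alpha]_+ .$$
We call responses **regular** if they satisfy the assumptions of [1]: they vanish at some $p_{\max}$ and decrease on $[0,p_{\max}]$ at a rate between constants $\mu>0$ and $K$.

Two markets will recur. In the **calm** market, $q(p)=0$ for all $p\ge0$. In the **volatile** market, the block is worth $\theta$ or $-\theta$ with equal probability, so $q(p)=\frac12\mathbf 1\{p<\theta\}$.

### 2.1 Closed Mechanisms

The builder knows the market, so one might try to extract the right penalty from it. A **closed mechanism** presents the builder with a menu that depends arbitrarily on the history. Each entry consists of a transfer and a lottery over announced penalties, and the builder picks an entry that maximizes its profit in the slot. This covers every learning rule. It also covers bid-dependent penalties when the proposer and builders can agree on the bids off-chain.

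**Proposition 1.** *Let $\alpha<1/2$ and consider any closed mechanism.*

*(a) If, after some history, its miss probability in the volatile market is at most $\alpha$, then its expected penalty in the calm market is at least $(1-2\alpha)\theta$.*

*(b) There is an i.i.d. sequence of regular responses on which $R_T+3C_T\ge(1-2\alpha)T/4$.*

The reason is that a builder who is more likely to withhold values a low penalty more. All omitted proofs are in Appendix A.

## 3 The Penalty Market

An **order** is a continuous non-increasing function $d:[s_0,\infty)\to[0,\infty)$. It requests $d(S)$ units of the bet if the total level turns out to be $S$. A constant order requests a fixed quantity, while a decreasing order acts as a limit order.

> **Algorithm 1: Penalty market (one slot).**
>
> *Parameters:* floor $s_0>0$, premium $a\in(0,1)$, payout rate $\eta\in(0,1)$, exponent $k>0$.
>
> 1. Anyone may submit a sealed order $d_j$.
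> 2. Compute the level $S$ solving $S=s_0+\sum_jd_j(S)$, and the fills $x_j=d_j(S)$.
> 3. Draw $U$ uniformly from $[0,1]$. Announce only the penalty $p=S\,U^{1/k}$.
> 4. After the slot, collect $py$ from the builder and pay $\eta x_j(y-a)$ to each bettor $j$.

The level exists and is unique, because $S-s_0-\sum_jd_j(S)$ is continuous, strictly increasing, unbounded, and non-positive at $s_0$. The mechanism keeps no state and needs no oracle.

**Information.** A random state $\omega$ collects the history, the market conditions, and all private signals and coin flips. It determines finitely many orders, with $E[S]<\infty$. It also determines the builder's rule, an arbitrary measurable function $\psi(\omega,p)\in[0,1]$ giving the miss probability at each announced penalty. The draw $U$ is independent of $\omega$.

Orders are sealed and cannot be censored. Formally, a bettor who changes its order changes neither the other orders nor the function $\psi$. The builder may be patient or malicious, may have committed to threats, and may bet under many identities.

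**Assumptions.** Each result states which of the following it uses.

- **A1 (Watchers).** In each slot there are $m$ risk-neutral bettors, the *watchers*, with no capital constraint. Each submits an order that maximizes its expected payment in that slot, given its information and everyone else's strategy. We write $\mathcal G_t$ for the information that all watchers share.
- **A2 (Monotone response).** There is a non-increasing $q_t$, determined by $\omega$, such that
$$q_t(p_t)\le\Pr[y_t=1\mid\mathcal G_t,q_t,S_t,p_t]\le q_t(p_t-\eta S_t).$$
- **A3 (Bounded losses).** The expected net loss of all bettors over the $T$ slots is at most $W\ge0$.

A2 describes the builder of Section 2, allowing for the fact that its own bets can offset up to $\eta S_t$ of the penalty. Watchers can abstain, so they never lose in expectation. A3 therefore holds if the other bettors have total capital $W$, and it holds with $W=0$ if none of them bets at an expected loss.

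We call the watchers **informed** if $q_t$ is $\mathcal G_t$-measurable. Under A2, this also means that the level reveals nothing about the response that they do not already know.

**Theorem 1.** *Fix $\alpha\in(0,1)$, $\delta\in(0,\frac12]$ and $s_0>0$. Run Algorithm 1 with*
$$\varepsilon=\frac{\delta^2}{8},\qquad \eta=\varepsilon,\qquad a=(1-\varepsilon)\alpha,\qquad k=\frac1\varepsilon\ln\frac1{\varepsilon\alpha},$$
*and let $m\ge k/\varepsilon$.*

*(a) **Inflation is costly.** For all orders and every builder rule, the protocol's expected net revenue in the slot is at least $\frac{\delta^2}{9}\alpha(S-s_0)\ge0$.*

*(b) **Liveness.** Under A1, $\Pr[y_t=1\mid\mathcal G_t]\le\alpha$ in every slot.*

*(c) **Near-optimal penalties.** Under A1–A3, if the watchers are informed, then*
$$E\sum_{t\le T}p_t\ \le\ (1+\delta)\,E\sum_{t\le T}p_t^\star\big((1-\delta)\alpha\big)+\frac{2s_0T}{\delta}+\frac{16W}{\alpha\delta^3}.$$

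*(d) **Arbitrary information.** Under A1–A3 alone, the same bound holds with $O_t/\alpha$ in place of $p_t^\star((1-\delta)\alpha)$.*

The floor $s_0$ can be arbitrarily small, and the last term does not grow with $T$. The probability in (b) includes the protocol's draw. Since it is conditional on $\mathcal G_t$, it covers the first slot of any turbulent period that the watchers see coming.

The proof rests on the shape of the noise. Given $\omega$, the miss probability at level $S$ is
$$\pi(S)=S^{-k}\int_0^S\psi(\omega,p)\,kp^{k-1}\,dp .$$
The integral is non-decreasing in $S$, so every builder rule satisfies
$$\pi(S')\ge(S/S')^k\,\pi(S)\qquad\text{for }S'\ge S. \tag{1}$$
Thus no threat can punish a small extra bet very much. An extra bet still lowers the value of existing bets, but the average watcher holds at most a $1/m$ share of those.

**Lemma 1.** *Fix $\omega$, any $m$ bettors and an order $h$. Assume that $k\ge1$ or that all orders are constant. Let $S'$ be the level after $h$ is added, and let $r=(S/S')^k$. If $G_i$ is the expected gain of bettor $i$ from unilaterally adding $h$ to its order, then*
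$$\frac1m\sum_{i=1}^mG_i\ \ge\ \eta\,h(S')\Big[\Big(r-\frac km\Big)\pi(S)-a\Big].$$
*Moreover, $S\le S'\le S+h(S')$ and $r\ge1-kh(S')/s_0$.*

*Proof.* The new level $S'\ge S$ does not depend on who adds $h$. Write $\xi=h(S')$, $x_j'=d_j(S')\le x_j$ and $\pi=\pi(S)$. Subtracting the two clearing equations gives
$$(S'-S)+\sum_j(x_j-x_j')=\xi. \tag{2}$$
Also $1-r\le k(S'-S)/S$, because $1-(1+z)^{-k}\le kz$ for $z\ge0$. This proves the last two claims. By (1),
$$G_i/\eta\ \ge\ (x_i'+\xi)(r\pi-a)-x_i(\pi-a)\ \ge\ \xi(r\pi-a)-\big[x_i'(1-r)+(x_i-x_i')\big]\pi .$$
Since $\sum_ix_i'\le S$, the square brackets sum to at most $k(S'-S)+\sum_j(x_j-x_j')$. By (2) and the assumption, this is at most $k\xi$. Averaging over $i$ finishes the proof. ∎

Limit orders let us apply Lemma 1 below any chosen level.

**Lemma 2.** *Under A1, with $k\ge1$, almost surely for all $u\in[0,\infty]$,*
$$E\Big[\big((1-\tfrac km)y_t-a\big)\mathbf 1\{S_t\le u\}\ \Big|\ \mathcal G_t\Big]\le0 .$$

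Taking $u=\infty$ gives liveness. A suitable finite $u$ shows that bettors win little at low levels. They therefore cannot finance large losses at high levels, which gives part (c).

In the setting of [1], we obtain bounds on both regrets that hold for every path length.

**Corollary 1.** *Under the hypotheses of Theorem 1(c), with regular responses and $s_0=\delta^2$,*
$$R_T=O(\delta T+W/\delta^3),\qquad C_T=O(\delta^2T).$$
*The constants depend only on $\alpha,\mu,K$ and $p_{\max}$.*

For small $\delta$ and large $T$, these bounds are out of reach of every closed mechanism, by Proposition 1(b). Next, we check that the assumptions can hold in equilibrium.

**Proposition 2.** *Suppose $\eta^k\le a$. Let the participants be finitely many watchers and a profit-maximizing builder, whose response $q$ is commonly known and tends to $0$. Then the slot has a pure equilibrium in which the watchers submit constant orders and the builder does not bet. In it, either $S=s_0$ or $\pi(S)>a$.*

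**Example.** The constants in Theorem 1 are conservative. For $\alpha=0.1\%$, take $m=20$, $k=10$, $a=\alpha/2$ and $\eta=0.4$. Lemma 2 gives a miss probability of at most $\alpha$. By (4) in the appendix, expected revenue is at least $0.15\,\alpha(S-s_0)$. In the equilibrium of Proposition 2 we have $\pi(S)\le\alpha/4+q(\zeta S)$ for $\zeta=(\alpha/4)^{1/10}$. Hence the penalty there is at most $\max\{s_0,\,2.3\,p^\star(\alpha/4)\}$.

## 4 How Many Watchers Are Needed

We now ask whether a different design could manage with a constant number of outsiders.

**Model.** A **finite mechanism** has $m$ risk-neutral participants with finite message sets. The messages determine a lottery over the penalty. Each participant's payment may depend arbitrarily on the messages, the penalty and the outcome, and all means are finite. Each participant has an opt-out message that guarantees payment zero. The builder pays the penalty after a miss and nothing else.

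We use only the calm and volatile markets, and consider two properties.

- The mechanism is **$\alpha$-live** if its miss probability is at most $\alpha$ in every Bayes–Nash equilibrium, for every joint distribution of the market and the participants' signals.
- It is **$g$-costly** if, for all messages and in both markets, the protocol's expected net revenue is at least $g\alpha(E[p]-s_0)$.

The second property protects entry. If $g$ is very small, a wealthy builder can cheaply hold the penalty beyond its rivals' means. For comparison, holding the penalty of [1] at $p$ requires missing an $\alpha$ fraction of slots, at a cost of about $\alpha p$ per slot. That corresponds to $g\approx1$.

**Theorem 2.** *Let $\theta\ge4s_0>0$, $m\ge1$ and $\alpha\in(0,1)$.*

*(a) If a finite mechanism is $\alpha$-live and $g$-costly, with $0<g\le1$, then*
$$g\le8\,(9\alpha)^{1/m},\qquad\text{equivalently}\qquad m\ge\frac{\ln(1/(9\alpha))}{\ln(8/g)} .$$

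*(b) For every $\gamma\in(0,1)$, a finite version of Algorithm 1 is $\alpha$-live and $g$-costly with*
$$g=\frac\gamma4\Big(\frac{\gamma\alpha}4\Big)^{\frac1{(1-\gamma)m}} .$$

For fixed $m$, the best $g$ is therefore $\alpha^{1/m+o(1)}$ as $\alpha\to0$. It stays bounded away from zero exactly when $m=\Omega(\log(1/\alpha))$.

The intuition for (a) is as follows. To rule out every bad equilibrium, the mechanism must give each participant a sequence of unilateral deviations that leads away from opting out. Let the participants follow these sequences for independent random times. Liveness forces the resulting penalty to be high with probability $1-O(\alpha)$. But with probability exponential in $-m$, all of them stop early. They have then paid too little for a costly mechanism to set a high penalty.

## 5 Further Considerations

Liveness does not require exact equilibrium. Both results below use the parameters of Theorem 1 and assume none of A1–A3.

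**Approximate best responses.** Let $h=\varepsilon s_0/k$ and $\alpha'=\alpha(1-\varepsilon)/(1-2\varepsilon)$. Fix $m\ge k/\varepsilon$ bettors with shared information $\mathcal G_t$, and write $\bar q_t=\Pr[y_t=1\mid\mathcal G_t]$. Define a bettor's regret as the expected sum of its one-slot gains from adding the constant $h$ whenever $\bar q_t>\alpha'$.

**Proposition 3.** *If the average regret of these bettors is at most $B$, then*
$$E\sum_{t\le T}[\bar q_t-\alpha']_+\le\frac{B}{\varepsilon h(1-2\varepsilon)} .$$

**A single volunteer.** Suppose all other bettors collude. One bettor who is willing to follow Kelly's rule [18] instead of maximizing profit can still protect liveness, starting from any positive capital.

**Proposition 4.** *Suppose the builder never misses at penalties of at least $p_{\max}$. Consider a bettor with initial capital $w>0$ who knows its conditional miss probability as a function of its own order. It has a strategy that never risks more than its current capital and ensures*
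$$E\sum_{t\le T}[\hat q_t-\alpha]_+\le\frac1\varepsilon\ln\Big(1+\frac{\varepsilon Tp_{\max}}w\Big),$$
*where $\hat q_t$ is the miss probability given its information.*

**Limitations.**

1. Step 2 of Algorithm 1 requires computation on sealed inputs, as in the model of [19]. Orders must also reach the mechanism against the proposer's wishes, which a single-proposer chain does not ensure by itself [20].
2. We assume that announced penalties can be collected from whoever builds the block. If no penalty brings the miss probability down to the target, for example because of accidental failures, then A1 cannot hold.
3. Expected betting profits are small, so fixed costs matter. Proposition 3 allows for them, but its bound deteriorates as $s_0$ shrinks.
4. Holders of bets gain from disrupting the builder. We do not model such attacks, and we have not evaluated the mechanism on data.

## 6 Conclusion

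A protocol cannot find the right penalty for the free option in a fast-moving market by consulting only its history and the builder. With sealed, uncensored bets, logarithmically many self-interested outsiders keep every slot within the liveness target. When they are informed, and the builder and other bettors satisfy A2 and A3, they do so at nearly the clairvoyant penalty. Fewer outsiders cannot give the same liveness guarantee without making the penalty cheap to inflate.

Two questions remain. We have not determined the best dependence of the number of watchers on $\delta$. It would also be useful to know how much of Theorem 1 survives with public orders.

## A Proofs

### Proof of Proposition 1

Fix a history and two markets with responses $q_c$ and $q_v$. Let $E_c$ and $E_v$ refer to the menu entries chosen in them. In each market the builder weakly prefers its own entry to the other one. Adding these two inequalities cancels the transfers and gives
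$$E_v[D(p)]\le E_c[D(p)],\qquad D(p)=\int_0^p(q_v-q_c). \tag{3}$$

**(a)** Here $D(p)=\frac12\min\{p,\theta\}$. The hypothesis says that $\Pr_v[p\ge\theta]\ge1-2\alpha$. By (3),
$$E_c[p]\ge E_v[\min\{p,\theta\}]\ge(1-2\alpha)\theta .$$

**(b)** In each slot, a fair coin chooses between $q_c(p)=\alpha[1-p]_+$ and $q_v(p)=\frac12[1-p]_+$. Both are regular and arise from uniformly distributed block values. Their clairvoyant penalties are $0$ and $1-2\alpha$.

With $\bar p=\min\{p,1\}$, the function $D$ is a positive multiple of $\bar p-\bar p^2/2$, which lies between $\bar p/2$ and $p$. So (3) gives $E_c[p]\ge\frac12E_v[\bar p]$.

Let $c=E_v[1-2\alpha-p]_+$, so that $E_v[p]\ge E_v[\bar p]\ge1-2\alpha-c$. The slot contributes $c/4$ to $C_T$. Its contribution to $R_T$ is at least
$$\frac12\Big(\frac{1-2\alpha-c}2-c\Big)=\frac{1-2\alpha}4-\frac{3c}4 .$$
Summing over slots proves the claim. ∎

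### Proof of Lemma 2

Condition on $\mathcal G_t$. Let $h\le1$ be an order, and apply Lemma 1 to $sh$ for $s>0$. No watcher gains in expectation, so
$$E\big[h(S')\big((r-k/m)\pi(S)-a\big)\big]\le0 .$$
As $s\to0$ along a sequence, $S'\to S$ and $r\to1$. By bounded convergence and $E[y\mid\omega]=\pi(S)$,
$$E\big[h(S)\big((1-k/m)y-a\big)\big]\le0 .$$
Let $h$ equal $1$ up to $u$ and fall linearly to $0$ at $u+1/n$, and let $n\to\infty$. This proves the claim almost surely for all rational $u$. Limits from the right, and $u\to\infty$, give it for all $u$. ∎

### Proof of Theorem 1

We have $\varepsilon\le1/32$, $k\ge1$ and $\varepsilon^k\le(1-\varepsilon)^k\le\varepsilon\alpha$. Put $\rho=1/(1-2\varepsilon)$. Then
$$\rho-1\le3\varepsilon,\qquad \rho^2\le\frac{\rho}{1-\delta/2}\le1+\delta .$$
The last inequality follows from $(1-\delta/2)(1+\delta)\ge1+\delta/4$ and $1/\rho\ge1-\delta/8$.

**(a)** Let $X=S-s_0$ be the total fill. The protocol's net revenue is
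$$py+\eta X(a-y)\ \ge\ \eta Xa-[\eta X-p]_+\ \ge\ \eta X\big(a-\mathbf 1\{p<\eta S\}\big).$$
Hence, for any parameters,
$$E[\text{revenue}\mid\omega]\ge\eta(a-\eta^k)(S-s_0). \tag{4}$$
For ours, $\eta(a-\eta^k)\ge\varepsilon(1-2\varepsilon)\alpha\ge\delta^2\alpha/9$.

**(b)** From now on, fix a slot, condition on $\mathcal G_t$, and drop the index $t$. Since $1-k/m\ge1-\varepsilon$ and $a=(1-\varepsilon)\alpha$, Lemma 2 gives
$$E\big[(y-\alpha)\mathbf 1\{S\le u\}\big]\le0\qquad\text{for all }u\le\infty. \tag{5}$$
Take $u=\infty$.

**(c)** Let $\bar\pi=\Pr[y=1\mid q,S]$. We always have $p\le S$. With probability at least $1-\varepsilon\alpha$ we have $p\ge(1-\varepsilon)S$, and then $p-\eta S\ge S/\rho$. By A2,
$$q(S)\le\bar\pi\le q(S/\rho)+\varepsilon\alpha. \tag{6}$$

Put $u=\rho\,p^\star(\alpha)$ and $v=\rho\,p^\star((1-\delta)\alpha)\ge u$. These are constants because the watchers are informed. We may assume $v<\infty$, since otherwise the bound is trivial. We claim that
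$$S(\bar\pi-\alpha)\ \le\ u(\bar\pi-\alpha)\mathbf 1\{S\le u\}+3\varepsilon\alpha S-\delta\alpha(S-v). \tag{7}$$
There are four cases. In the first three, $-\delta\alpha(S-v)\ge0$.

- If $S<p^\star(\alpha)$, then $\bar\pi>\alpha$ by (6), so $S(\bar\pi-\alpha)\le u(\bar\pi-\alpha)$.
- If $p^\star(\alpha)\le S\le u$, then $(S-u)(\bar\pi-\alpha)\le(u-S)\alpha\le(\rho-1)\alpha S\le3\varepsilon\alpha S$.
- If $u<S\le v$, then $\bar\pi-\alpha\le\varepsilon\alpha$ by (6).
- If $S>v$, then $\bar\pi-\alpha\le(\varepsilon-\delta)\alpha$ by (6).

This proves (7). By (5), its first term on the right has non-positive expectation. Using $\alpha-a=\varepsilon\alpha$, we obtain
$$E[S(\bar\pi-a)]\le\delta\alpha v-(\delta-4\varepsilon)\alpha E[S].$$

Let $\Lambda=\varepsilon E[(S-s_0)(a-y)]$ be the bettors' expected net loss in the slot. Then $-\Lambda/\varepsilon\le E[S(\bar\pi-a)]+\alpha s_0$. Therefore
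$$E[S]\le\frac{\delta v+s_0+\Lambda/(\varepsilon\alpha)}{\delta-4\varepsilon}.$$
Here $\delta-4\varepsilon=\delta(1-\delta/2)\ge\delta/2$. Take unconditional expectations and sum over slots. The bound follows from $p\le S$, $\rho/(1-\delta/2)\le1+\delta$ and $\sum_tE[\Lambda_t]\le W$.

**(d)** Inequality (6) does not require informed watchers. Monotonicity gives $q(S/\rho)\le\rho O/S$, so
$$-\Lambda/\varepsilon=E[X(\bar\pi-a)]\le\rho E[O]-\alpha E[X]/\rho .$$
Thus $E[S]\le s_0+\rho^2E[O]/\alpha+\rho\Lambda/(\varepsilon\alpha)$. Sum over slots, and use $\rho^2\le1+\delta$ and $\rho/\varepsilon\le16/\delta^3$. ∎

### Proof of Corollary 1

Regularity gives $p^\star(\alpha)\le p_{\max}$ and $p^\star((1-\delta)\alpha)\le p^\star(\alpha)+\delta\alpha/\mu$. The bound on $R_T$ now follows from Theorem 1(c).

For $u<p^\star(\alpha)$, (6) gives $\bar\pi>\alpha$ on the event $\{S\le u\}$. By (5), this event has probability zero. Hence $S\ge p^\star(\alpha)$ almost surely, and
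$$[q(p)-\alpha]_+\le K[p^\star(\alpha)-p]_+\le Kp_{\max}(1-U^{1/k}).$$
The right side has mean $Kp_{\max}/(k+1)=O(\delta^2)$. ∎

### Proof of Proposition 2

Write $Z=U^{1/k}$. The function $\pi(S)=E[q(SZ)]$ is continuous and tends to $0$. Against deterministic constant orders, any order produces a deterministic fill. It therefore suffices to consider constant deviations.

If $\pi(S)\le a$ for all $S>s_0$, no watcher wants to bet. Otherwise, consider the Cournot potential of [21],
$$\Big(\prod_ix_i\Big)\Big(\pi\big(s_0+\textstyle\sum_ix_i\big)-a\Big),\qquad x\ge0 .$$
It is continuous, positive somewhere, and non-positive outside a compact set. So it has a maximizer, at which all $x_i>0$ and $\pi(S)>a$. The potential is a positive multiple of watcher $i$'s payoff when the other coordinates are fixed there. Hence each $x_i$ is a best response.

If the builder buys $x$ units, its payoff changes from $E[V(SZ)]$ to $E[V(SZ+x(Z-\eta))]-a\eta x$. The function $V$ is non-increasing and 1-Lipschitz on $\mathbb R$. The gain is thus at most
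$$xE[\eta-Z]_+-a\eta x\le\eta x(\eta^k-a)\le0. \qquad ∎$$

### Proof of Theorem 2

**(a)** For a market $\omega\in\{\text{calm},\text{volatile}\}$ and a message profile $b$, let $Y(\omega,b)$ be the miss probability. Let $u_i(\omega,b)$ be participant $i$'s expected payment. Misses occur only when $p<\theta$, so the expected penalty collected is at most $\theta Y$. Since the mechanism is $g$-costly,
$$\sum_iu_i(\omega,b)\le\theta\,Y(\omega,b)-g\alpha\big(E[p\mid b]-s_0\big). \tag{8}$$

*Step 1: Duality.* Consider maximizing $\sum\sigma(\omega,b)Y(\omega,b)$ over probability distributions $\sigma$, subject to
$$\sum_{\omega,b_{-i}}\sigma(\omega,b)\big[u_i(\omega,b_i',b_{-i})-u_i(\omega,b)\big]\le0\qquad\text{for all }i,b_i,b_i'.$$
This finite linear program is feasible, since the game in the calm market has a Nash equilibrium. Every feasible $\sigma$ is an equilibrium outcome: draw $(\omega,b)$ from $\sigma$, and give $b_i$ to participant $i$ as its signal. The value is therefore at most $\alpha$.

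By linear programming duality, there are numbers $\lambda_i(b_i,b_i')\ge0$ such that
$$Y(\omega,b)\le\alpha+\sum_i(Q_iu_i)(\omega,b)\qquad\text{for all }\omega,b, \tag{9}$$
where
$$(Q_if)(b)=\sum_{b_i'}\lambda_i(b_i,b_i')\big[f(b_i',b_{-i})-f(b)\big].$$

*Step 2: Exponential clocks.* The operator $Q_i$ generates a continuous-time Markov chain on $i$'s messages. Let $e_i$ be the point mass at the opt-out message. Start the chain there and stop it at an independent exponential time with mean $\tau$. The resulting law is
$$\nu_i^\tau=\int_0^\infty\tau^{-1}e^{-s/\tau}\,e_i\exp(sQ_i)\,ds .$$
Integration by parts gives $\nu_i^\tau Q_i=(\nu_i^\tau-e_i)/\tau$.

Let $E_\tau$ and $\Pr_\tau$ refer to messages drawn independently from these laws. Opting out pays zero, so $E_\tau[Q_iu_i]=E_\tau[u_i]/\tau$. Averaging (9) and applying (8), in each market,
$$E_\tau[Y]\le\alpha+\frac1\tau\Big(\theta E_\tau[Y]-g\alpha\big(E_\tau[p]-s_0\big)\Big). \tag{10}$$
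For $\tau'\le\tau$, comparing the exponential densities gives $\nu_i^\tau\ge(\tau'/\tau)\nu_i^{\tau'}$. The law of $p$ depends only on the messages, so
$$\Pr\nolimits_\tau[p<\theta]\ge(\tau'/\tau)^m\Pr\nolimits_{\tau'}[p<\theta]. \tag{11}$$

*Step 3: Two time scales.* Apply (10) in the calm market, where $Y=0$, with mean time $\tau'=g\theta/4$. It gives $E_{\tau'}[p]\le s_0+\theta/4\le\theta/2$. By Markov's inequality, $\Pr_{\tau'}[p<\theta]\ge\frac12$.

Next apply (10) in the volatile market with $\tau=2\theta$. Since $g\le1$ and $s_0\le\theta/4$, it gives $E_\tau[Y]\le\alpha+\frac12E_\tau[Y]+\alpha/8$. Hence $E_\tau[Y]\le9\alpha/4$. On the other hand, (11) gives
$$E_\tau[Y]=\tfrac12\Pr\nolimits_\tau[p<\theta]\ge\tfrac14(g/8)^m .$$
Therefore $(g/8)^m\le9\alpha$.

**(b)** Take
$$k=(1-\gamma)m,\qquad a=\frac{\gamma\alpha}2,\qquad\eta=\Big(\frac{\gamma\alpha}4\Big)^{1/k},\qquad h=\frac{\gamma s_0}{2k}.$$
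Allow only the constant orders $0,h,\dots,Nh$, where $N$ satisfies $(\theta/(Nh))^k<a$. By (4) and $E[p]\le S$, the mechanism is $g$-costly with $g=\gamma\eta/4$.

The order $Nh$ makes the miss probability smaller than $a$ in both markets, whatever the others do. It is strictly worse than opting out, so it is never used in equilibrium. Every participant can therefore add $h$. Lemma 1 applies with $r\ge1-\gamma/2$ and $k/m=1-\gamma$. Since nobody gains in equilibrium, $\frac\gamma2E[y]\le a$, that is, $E[y]\le\alpha$. ∎

### Proof of Proposition 3

Lemma 1 applies with $r\ge1-\varepsilon$. Given $\mathcal G_t$, the average gain from adding $h$ is at least
$$\varepsilon h\big[(1-2\varepsilon)\bar q_t-a\big]=\varepsilon h(1-2\varepsilon)(\bar q_t-\alpha').$$
Sum over the slots with $\bar q_t>\alpha'$ and take expectations. ∎

### Proof of Proposition 4

Let $w_t$ be the bettor's capital before slot $t$. Let $f(x)$ be its conditional miss probability if it submits the constant order $x$. The level is continuous in $x$ and $\pi$ is continuous in the level, so $f$ is continuous by bounded convergence. By the intermediate value theorem, some $x\in[0,w_t/(\eta a)]$ satisfies
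$$\eta x=w_t\,\frac{[f(x)-a]_+}{a(1-a)} .$$
The bettor submits the smallest such $x$, and $\hat q_t=f(x)$. Its possible loss $\eta ax$ is at most $w_t$.

If $\hat q_t\le a$, its capital is unchanged. Otherwise its capital is multiplied by $\hat q_t/a$ after a miss, and by $(1-\hat q_t)/(1-a)$ after a delivery. The expected logarithmic growth is then the Bernoulli relative entropy $\mathrm{KL}(\hat q_t\|a)$.

The function $z\mapsto\mathrm{KL}(z\|a)$ is convex and non-negative, with derivative at least $\ln(\alpha/a)\ge\varepsilon$ at $z=\alpha$. In all cases, the expected growth is therefore at least $\varepsilon[\hat q_t-\alpha]_+$.

On the other hand, $\pi(S)\le\min\{1,(p_{\max}/S)^k\}\le p_{\max}/S$ and $x\le S$. The expected profit per slot is thus at most $\eta p_{\max}=\varepsilon p_{\max}$. By Jensen's inequality,
$$\varepsilon\,E\sum_{t\le T}[\hat q_t-\alpha]_+\ \le\ E\ln\frac{w_{T+1}}w\ \le\ \ln\Big(1+\frac{\varepsilon Tp_{\max}}w\Big). \qquad ∎$$
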